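# A Short Proof of the Scenario Bound for Chance Constrained Optimization in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust scenario approach when the scenarios are independent and their distributions drift in Wasserstein distance. Shukla, Zhang and Xie bounded the probability that the resulting solution has a large risk under the next distribution. We give a short, self-contained proof of their theorem. A coin is tossed for each scenario, the problem is solved on the heads, and the solution is tested on the tails. The resulting inequality is stronger than the original one and removes a logarithmic factor from the sample size. Their bounds for non-uniform drift and for non-convex problems follow in a few lines from the same lemma.

## I. Introduction

In chance-constrained optimization (CCO), one seeks the cheapest decision that violates an uncertain constraint with probability at most $\epsilon$. The scenario approach replaces this requirement by $N$ sampled constraints.

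For identically distributed scenarios the method is well understood. Calafiore and Campi [2] bounded the risk in convex problems, and Campi and Garatti [3] found the exact bound. Non-convex problems were treated in [4], and sharp bounds at the observed complexity appear in [5].

When the sampling and target distributions differ, each sampled constraint can be imposed on a ball around the observation. Erdoğan and Iyengar [6] did this for a fixed sampling distribution. Yan, Parise and Bitar [7] did it for sample average approximation under Wasserstein drift.

Shukla, Zhang and Xie [1] brought the drift model to the scenario approach. Consider a convex problem in $d$ variables, with drift at most $\rho$ and ball radii at least $r_{\min}$. Their Theorem 1 states that the risk $\mathbb V_{N+1}(x^*)$ of the solution under the next distribution satisfies

$$
\Pr\big(\mathbb V_{N+1}(x^*)>\epsilon\big)<\binom Nd\exp\Big(\frac{\rho(N+1-d)}{r_{\min}}-\epsilon\Big). \tag{1}
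$$

Their proof constructs an auxiliary sample from optimal couplings and invokes the support-constraint theorem of [2]. It then covers the sample space by $\binom Nd$ pieces, integrates over a cylinder for each piece, and adds the results. A second decomposition handles non-convex problems.

### A. Summary of Contributions

We prove (1) for $1\le d<N$. This restriction is implicit in [1] and is necessary (Appendix A). As printed, the right side of (1) exceeds $1$ once $N\ge3$. We therefore also prove the informative form that the argument of [1] leads to:

$$
\Pr\big(\mathbb V_{N+1}(x^*)>\epsilon\big)<\binom Nd\exp\Big((N-d)\Big(\frac{\rho}{r_{\min}}-\epsilon\Big)\Big). \tag{2}
$$

The proof estimates the probability of one event in two ways. It needs no optimal coupling, no decomposition of the sample space, no union bound and no result from scenario theory. It gives the stronger inequality of Theorem 1, which we have not seen stated for non-identical distributions. The two bounds of [1] that are written as sums over subsets are recovered by summing Lemma 1.

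The ingredients have the following origins.

- The chance that a random subsample contains a small defining set is the basis of the Clarkson–Shor technique [8]. Impagliazzo and Kabanets [9] average over a random subset in a similar way to prove Chernoff bounds.
- The closest work on scenario problems is by Berger [10], who uses subsamples of fixed size together with permutation invariance. Bousquet et al. [11] remove the logarithm for stable compression schemes by a union bound over blocks of samples. Both assume identically distributed data.
- Lemma 1 combines the drift inequality of [7, Lemma 3] with the conditioning step of Littlestone and Warmuth [12], which also appears in [1], [2], [4].
- Lemma 2 is the support-constraint bound of [2], proved by Radon's argument [13].

Both lemmas are proved in full.

Section II sets up the problem, Section III contains the proofs, and Section IV compares sample sizes. We write $[N]=\{1,\dots,N\}$ and $(a)_+=\max\{a,0\}$. An empty product equals $1$. As in [1], all sets and maps that occur are taken to be measurable.

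## II. Chance Constrained Optimization with Robust Scenarios

Let the uncertainty $\xi$ range over a subset $\Delta$ of a normed space. Let $\chi\subseteq\mathbb R^d$ be the deterministic feasible set, and put $\mathcal X_\xi=\{x:f(x,\xi)\le0\}$. The CCO problem is

$$
\min_{x\in\chi}\ c^\top x\quad\text{s.t.}\quad \mathbb P_\xi(x\in\mathcal X_\xi)\ge1-\epsilon .
$$

Fix radii $r_1,\dots,r_N>0$, and let $r_{\min}$ be the smallest. For observed scenarios $\eta_1,\dots,\eta_N$ and $T\subseteq[N]$, define

$$
\mathcal X_\eta^{r}=\bigcap_{\xi\in\Delta:\ \|\xi-\eta\|\le r}\mathcal X_\xi ,
\qquad
F_T=\chi\cap\bigcap_{i\in T}\mathcal X_{\eta_i}^{r_i}.
$$

The *robust scenario problem* $\mathrm{RSP}(T)$ minimizes $c^\top x$ over $F_T$.

Ties are broken lexicographically: $y\prec x$ means that the first nonzero entry of $(c^\top(y-x),\,y-x)$ is negative. Let $x_T$ be the least point of $F_T$ in this total order. If there is no least point, every event involving $x_T$ is understood to fail.

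**Assumption 1 (Solvability).** The solution $x^*:=x_{[N]}$ exists for every sample.

This holds when the full problem has a unique optimal solution, as assumed in [1]. The non-empty interior required there is not needed.

**Definition 1 (Invariant set).** A set $T\subseteq[N]$ is *invariant* if $x_T=x^*$.

Every superset $T$ of an invariant set $I$ is invariant, because $x^*\in F_T\subseteq F_I$.

## III. Scenario Bounds in Dynamic Environments

The scenarios $\eta_i\sim\mathbb P_i$, $i\in[N]$, are independent. The solution is judged under a further distribution $\mathbb P_{N+1}$.

**Definition 2 (Violation probability).** $\mathbb V_{N+1}(x)=\mathbb P_{N+1}\{\xi:x\notin\mathcal X_\xi\}$.

**Definition 3 (Wasserstein distance).** $d_{\mathrm W}(\mathbb P,\mathbb P')$ is the infimum of $\mathbb E\|\eta-\xi\|$ over all couplings of $\eta\sim\mathbb P$ and $\xi\sim\mathbb P'$.

Throughout, we assume that

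$$
d_{\mathrm W}(\mathbb P_i,\mathbb P_{N+1})\le\rho_i,\qquad i\in[N].
$$

This covers both models of [1]. *Model A* gives $\rho_i=\rho$, and *Model B* gives $\rho_i=\rho(i,N+1)$. For $\epsilon\in[0,1)$, put

$$
p_i=p_i(\epsilon)=(\epsilon-\rho_i/r_i)_+ .
$$

The first lemma treats the scenarios outside $T$ as independent tests of $x_T$. It does not use convexity.

**Lemma 1.** For every fixed $T\subseteq[N]$ and $\epsilon\in[0,1)$,

$$
\Pr\big(T\text{ is invariant and }\mathbb V_{N+1}(x^*)>\epsilon\big)\le\prod_{i\notin T}(1-p_i).
$$

The inequality is strict if $p_j>0$ for some $j\notin T$.

*Proof.* For all $x$ and all $\eta,\xi\in\Delta$,

$$
\mathbf 1\{x\in\mathcal X_\eta^{r_i}\}\le\mathbf 1\{x\in\mathcal X_\xi\}+\|\eta-\xi\|/r_i ,
$$

since either the last term exceeds $1$ or $\mathcal X_\eta^{r_i}\subseteq\mathcal X_\xi$. Take expectations under any coupling of $\mathbb P_i$ and $\mathbb P_{N+1}$, and then the infimum over couplings. This gives

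$$
\Pr(x\in\mathcal X_{\eta_i}^{r_i})\le1-\mathbb V_{N+1}(x)+\rho_i/r_i .
$$

So a fixed $x$ with $\mathbb V_{N+1}(x)>\epsilon$ satisfies constraint $i$ with probability at most $1-p_i$, and strictly less if $p_i>0$.

On the event in the lemma, $\mathbb V_{N+1}(x_T)>\epsilon$ and $x_T$ satisfies every constraint $i\notin T$. Condition on $(\eta_i)_{i\in T}$. This fixes $x_T$ and leaves the other scenarios independent, with their original laws. The conditional probability of the event is therefore at most the stated product, and strictly less if some $p_j>0$ with $j\notin T$. Taking expectations completes the proof. ∎

### A. Convex Problems

**Assumption 2 (Convexity).** The set $\chi$ is convex, and $f(\cdot,\xi)$ is convex for each $\xi$.

Every $F_T$ is then convex. This is used only in the next lemma.

**Lemma 2.** Under Assumptions 1 and 2, there is an invariant set with at most $d$ elements.

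*Proof.* Let $I$ be an inclusion-minimal invariant set. By minimality, for each $i\in I$ there is $v_i\prec0$ with $x^*+v_i\in F_{I\setminus\{i\}}$.

Suppose $|I|>d$. Then the $v_i$ are linearly dependent. Separating the coefficients of a dependence by sign and rescaling gives

$$
v:=\sum_{i\in A}a_iv_i=\sum_{i\in B}a_iv_i ,
$$

where $A,B\subseteq I$ are disjoint, $A\ne\emptyset$, and the $a_i$ are positive with total at most $1$.

The first sum makes $x^*+v$ a convex combination of $x^*$ and the points $x^*+v_i$, $i\in A$. Hence $x^*+v\in F_{I\setminus A}$. The second sum likewise gives $x^*+v\in F_{I\setminus B}$. Since $A$ and $B$ are disjoint, $x^*+v\in F_I$. But $v$ is a positive combination of vectors $v_i\prec0$, so $v\prec0$. This contradicts $x_I=x^*$. ∎

We can now prove the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\epsilon\in[0,1)$. For every $t\in(0,1]$,

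$$
\Pr\big(\mathbb V_{N+1}(x^*)>\epsilon\big)\le t^{-d}\prod_{i=1}^N\big(1-(1-t)p_i\big). \tag{3}
$$

In particular, (1) and (2) hold under Model A whenever $1\le d<N$.

*Proof.* Put each index in a random set $T$ with probability $t$, independently of the other indices and of the scenarios. Let $E$ be the event that $T$ is invariant and $\mathbb V_{N+1}(x^*)>\epsilon$.

Given the scenarios, $T$ contains the set from Lemma 2 with probability at least $t^d$, and it is then invariant. Given $T$, Lemma 1 applies. Hence

$$
t^d\,\Pr\big(\mathbb V_{N+1}(x^*)>\epsilon\big)\ \le\ \Pr(E)\ \le\ \mathbb E\prod_{i\notin T}(1-p_i)\ =\ \prod_{i=1}^N\big(1-(1-t)p_i\big),
$$

which is (3).

Under Model A, let $p=\epsilon-\rho/r_{\min}$, so that $p_i\ge p$. If $p\le0$, the right side of (2) exceeds $1$. If $p>0$, take $t=d/N$ in (3), and use $(N/d)^d\le\binom Nd$ and $1-u<e^{-u}$ for $u>0$. This gives (2). Finally, (2) implies (1) because $N-d\ge1$. ∎

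***Remark 1*** *(Helly's dimension).* The number $d$ may be replaced by any positive integer that almost surely bounds the number of support scenarios in every subproblem. A support scenario is one whose removal changes the solution. Indeed, each member of a minimal invariant set $I$ is a support scenario of $\mathrm{RSP}(I)$, so the conclusion of Lemma 2 holds for that integer.

**Corollary 1 (Sample size).** Let $\beta\in(0,1)$. Under Assumptions 1 and 2, $\Pr(\mathbb V_{N+1}(x^*)>\epsilon)\le\beta$ whenever

$$
\sum_{i=1}^N\Big(\epsilon-\frac{\rho_i}{r_i}\Big)_+\ \ge\ \frac e{e-1}\Big(d+\ln\frac1\beta\Big). \tag{4}
$$

*Proof.* At $t=1/e$, the right side of (3) is at most $\exp\big(d-(1-1/e)\sum_ip_i\big)$. ∎

Under Model A with $p=\epsilon-\rho/r_{\min}>0$, condition (4) asks for $O\big((d+\ln\frac1\beta)/p\big)$ scenarios. Bound (2) needs an additional term of order $(d/p)\ln(1/p)$. The constant $e/(e-1)$ is the one that Alamo et al. [14] derive from the binomial tail in the static case.

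The next statement is [1, Corollary 2], the bound for Model B.

**Corollary 2.** Under Assumptions 1 and 2, for $1\le d<N$ and $\epsilon\in[0,1)$,

$$
\Pr\big(\mathbb V_{N+1}(x^*)>\epsilon\big)<\sum_{T\subseteq[N],\ |T|=d}\ \prod_{i\notin T}(1-p_i). \tag{5}
$$

*Proof.* Enlarging the set from Lemma 2 gives an invariant set of size exactly $d$. Sum Lemma 1 over all sets of that size. If some $p_j>0$, the terms with $j\notin T$ are strict. Otherwise the right side is $\binom Nd>1$. ∎

### B. Non-convex Problems

Without convexity, the size of an invariant set is known only after solving, and the risk level is allowed to depend on it [4].

Lemma 1 uses only two properties of the solutions: $x_T$ is determined by $(\eta_i)_{i\in T}$, and $x^*=x_{[N]}$ lies in $F_{[N]}$. In this subsection, $x_T$ may be the output of any algorithm with these properties, whether or not it finds a global optimum.

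**Theorem 2.** Let $\beta\in(0,1)$, and let $\epsilon:\{0,\dots,N\}\to[0,1]$ satisfy $\epsilon(N)=1$ and

$$
\sum_{k:\ \epsilon(k)<1}\ \sum_{|T|=k}\ \prod_{i\notin T}\big(1-p_i(\epsilon(k))\big)\le\beta . \tag{6}
$$

Then, with probability at least $1-\beta$, every invariant set $I$ satisfies $\mathbb V_{N+1}(x^*)\le\epsilon(|I|)$.

*Proof.* If the conclusion fails, some $T$ is invariant and has $\mathbb V_{N+1}(x^*)>\epsilon(|T|)$. This forces $\epsilon(|T|)<1$. Apply Lemma 1 at level $\epsilon(|T|)$ to each $T$ with $\epsilon(|T|)<1$, and add. ∎

This contains [1, Theorem 2], where the sum runs over all $k<N$ and equals $\beta$.

***Remark 2*** *(Explicit risk levels).* Under Model A with $r_i=r_0$, set $\epsilon(N)=1$ and

$$
\epsilon(k)=\min\Big\{1,\ 1+\frac\rho{r_0}-\Big(\frac{\beta}{N\binom Nk}\Big)^{1/(N-k)}\Big\},\qquad k<N .
$$

Each $k$ with $\epsilon(k)<1$ contributes $\beta/N$ to (6). This recovers [1, Corollary 3].

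## IV. Numerical Comparison

Consider Model A with a common radius $r_0$ and $p=\epsilon-\rho/r_0>0$. The right side of (5) is then $\binom Nd(1-p)^{N-d}$. If $Np\ge d$, we may take $t=\frac{d(1-p)}{(N-d)p}$, and the right side of (3) becomes

$$
\Big(\frac Nd\Big)^d\Big(1+\frac d{N-d}\Big)^{N-d}p^d(1-p)^{N-d}\ \le\ (ep)^d\binom Nd(1-p)^{N-d}.
$$

In this range, (3) is therefore at most $(ep)^d$ times (5).

Table I lists sufficient sample sizes computed from the formulas. The case $d=2$ is the dimension of the point covering problem in [1].

**Table I.** Number of scenarios for $\epsilon=0.1$, $\rho/r_0=0.05$ and $\beta=10^{-4}$.

| | $d=2$ | $d=10$ | $d=50$ |
|---|---|---|---|
| Bound (5), from [1] | 402 | 1291 | 5774 |
| Condition (4) | 355 | 608 | 1874 |

## V. Conclusion

The convex guarantee of [1] follows from one random split of the scenarios. The same argument gives a sample size of the same order as in a static environment, with $\epsilon$ replaced by $\epsilon-\rho/r_{\min}$. The non-convex guarantee follows from Lemma 1 alone. Inequality (3) is not exact: without drift, the binomial bounds of [3] and [5] are smaller.

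## Appendices

These appendices concern the statement of (1). The proofs above do not depend on them.

### A. The Condition $N>d$

For $N<d$, the right side of (1) is zero, so the strict inequality cannot hold.

For $N=d=2$, consider the point covering problem: minimize $\gamma\ge0$ over $(z,\gamma)$ subject to $|\xi-z|\le\gamma$, with $\Delta=\mathbb R$. Let every $\mathbb P_i$ be uniform on $[0,1]$, and take $\rho=0$, $r_1=r_2=0.05$ and $\epsilon=1/2$.

The optimal interval has length $|\eta_1-\eta_2|+0.1$, so its violation probability exceeds $1/2$ whenever $|\eta_1-\eta_2|<0.4$. This event has probability $0.64$, whereas the right side of (1) is $e^{-1/2}<0.61$.

### B. The Exponent $N+1-d$

An intermediate line in the proof of [1] raises $1-\epsilon+\rho/r_{\min}$ to the power $N+1-d$, although the products being estimated have $N-d$ factors. We neither use nor claim that line.

One might also read (1) with $N+1-d$ multiplying both terms of the exponent:

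$$
\Pr\big(\mathbb V_{N+1}(x^*)>\epsilon\big)<\binom Nd e^{-(m+1)p},\qquad m=N-d,\quad p=\epsilon-\frac\rho{r_{\min}} .
$$

This version holds whenever $\binom Nd\ge8$, and so for all $1\le d<N$ once $N\ge8$.

If $(m+1)p\le2$, the right side is at least $8e^{-2}>1$. Otherwise $2/(m+1)<p<1$, and

$$
-\ln(1-p)=\sum_{j\ge1}\frac{p^j}{j}\ \ge\ \sum_{j\ge1}\frac{p^j}{2^{j-1}}=\frac p{1-p/2}\ \ge\ \frac{m+1}m\,p .
$$

Thus $(1-p)^m\le e^{-(m+1)p}$. The claim follows from (5), since every $p_i\ge p$.
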